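# The lifetime of learning-rate calibration in adaptive point process filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive point process filters learn neural encoding models from spikes. Hsieh and Shanechi proposed choosing their learning rate $r$ from an approximate formula for the steady-state error covariance on a periodic training task. We determine how long this formula can be trusted. We consider independent binary spikes, a correctly specified and identifiable model, small $r$, and an initial covariance proportional to $\sqrt r\,I$. On every periodic task, we prove that the formula is asymptotically correct, up to a binary-variance correction, from the end of the transient until time $e^{c/r}$. This horizon is far longer than the time $e^{O(1/\sqrt r)}$ for which the estimate stays continuously near the true parameters. We then show that it is optimal up to the constant in the exponent. We construct a planar periodic task on which, for every sufficiently small $r$, the mean-squared error is unbounded and the formula fails by time $e^{C/r}$. On this task the filter almost surely stops tracking permanently. Finally, restarting the filter whenever its covariance exceeds $r^{1/4}$ removes the upper limit on time for every periodic task.

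## Author summary

Calibrating a learning rate presumes that the estimation error settles to a steady level. We show that the standard filter for spikes need not have such a level. A rare gap in firing can put the filter into a state where correcting its prediction for one movement inflates its prediction for another, without end. We also show that, for small learning rates and a suitably small initial covariance, no periodic task makes this happen quickly. The two bounds match in the order of their exponents, and a simple restart rule prevents the failure.

## Introduction

The adaptive point process filter (PPF) updates a log-linear firing-rate model after each time bin [1], and it is used to train brain-machine interfaces [2]. Its learning rate $r$ is the variance of an artificial random walk assigned to the parameters. Hsieh and Shanechi [3] considered fixed true parameters and a periodic task. Using approximations, they expressed the limiting error covariance as a function of $r$ and inverted this function to meet a prescribed error bound. Their simulations agree closely with the formula. This leaves open whether the limit exists and, if it does not, over what times the formula is valid.

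Existing theory does not settle this question. Tracking theory for linear regression [4] concerns gains that do not depend on the current estimate. Classical stability results for the extended Kalman filter assume bounds on its covariance [5], and the analysis of generalized linear models in [6] has no process noise. Stochastic approximation gives local Gaussian limits [7] and exit times exponential in the reciprocal of the gain [8]. Here the gain has order $\sqrt r$, so arguments based on remaining near the true parameters stop at times $e^{O(1/\sqrt r)}$.

It is also known that explicit updates for Poisson observations can be unstable [9]. The closest work is by Qin and Wang [10], who study the PPF with a single parameter. They show that silence makes its variance grow linearly, that resumed firing can cause a large overshoot, and that the overshoot then decays by about one log unit per bin. They do not address the long-run error of a vector model.

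Here we prove that the worst-case horizon of the calibration is $e^{\Theta(1/r)}$, for small $r$ and an initial covariance proportional to $\sqrt r\,I$. The lower bound holds for every identifiable periodic task and for the unmodified filter. Its proof shows that the filter recovers from every excursion during which its covariance stays below a fixed constant. The upper bound comes from a task that turns the decay of one overshoot into a larger overshoot in another direction. To our knowledge, both bounds are new.

## Methods

We first describe the filter and its calibration, and then state three theorems. Complete proofs are in Appendices A–H.

### The adaptive PPF and its calibration

**Encoding model.** Let the encoded state $v_t$ have period $T$, and put $u_t=(1,v_t')'\in\mathbb R^n$. We assume throughout that $u_1,\dots,u_T$ span $\mathbb R^n$. The spikes $N_t\in\{0,1\}$ are independent, with

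$$\Pr(N_t=1)=p_t=\Delta\exp(u_t'\phi^*)\in(0,1),$$

where $\Delta$ is the bin width and $\phi^*$ is fixed.

**Filter.** Equations (15)–(18) of [3] are

$$\hat\mu_t=\Delta e^{u_t'\phi_{t-1}},\qquad Q_t^{-1}=(Q_{t-1}+rI)^{-1}+\hat\mu_tu_tu_t',\qquad \phi_t=\phi_{t-1}+Q_tu_t(N_t-\hat\mu_t).\tag{1}$$

We call the addition of $rI$ the *prediction* and the remainder the *update*. We start from any fixed $\phi_0$ and from $Q_0=\sigma\sqrt r\,I$, with $\sigma>0$ fixed. This is the order of $Q_t$ in normal operation. Write $e_t=\phi_t-\phi^*$ and $L=\log(1/r)$.

**Calibration formula.** Let $M=T^{-1}\sum_{j=1}^Tp_ju_ju_j'$. Theorem 3 of [3] gives the steady-state error covariance as

$$Q_{\rm cal}=(M^2+4M/r)^{-1/2}=\tfrac12\sqrt r\,M^{-1/2}+o(\sqrt r).\tag{2}$$

A binary spike has variance $p_j(1-p_j)$ rather than $p_j$. To account for this, define

$$M_b=\frac1T\sum_{j=1}^Tp_j(1-p_j)u_ju_j',\qquad \Sigma=\int_0^\infty e^{-xM^{1/2}}M^{-1/2}M_bM^{-1/2}e^{-xM^{1/2}}dx .$$

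Replacing $M_b$ by $M$ would give $\Sigma=\frac12M^{-1/2}$.

**Lifetime.** The filter is *locked* at time $t\ge r^{-1/2}$ if $\|e_{t'}\|\le1$ whenever $t-r^{-1/2}\le t'\le t$. Its *lifetime* $\mathcal T$ is the total number of multiples of $T$ at which it is locked. Locked times after a recovery count toward $\mathcal T$.

### The calibration on an arbitrary periodic task

**Theorem 1.** *For every model and initialization as above, there is $c>0$ such that, as $r\to0$, uniformly over $L^7/\sqrt r\le t\le e^{c/r}$,*

$$\mathrm E[e_t]=o(r^{1/4}),\qquad \mathrm E[e_te_t']=\sqrt r\,\Sigma+o(\sqrt r),\qquad \Pr(\text{locked at }t)\to1.\tag{3}$$

Since $(1-\max_jp_j)M\preceq M_b\preceq M$, it follows that

$$(1-\max_jp_j-o(1))\,Q_{\rm cal}\preceq \mathrm E[e_te_t']\preceq(1+o(1))\,Q_{\rm cal}.\tag{4}$$

### A periodic task with no steady-state error

Fix a large integer $G$ and a number $a>0$. Put $\eta=1/G$ and $b=\sqrt{1+a^2}$. One period of the *zigzag task* consists of the following planar velocities:

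1. three bins at $(a,(1+2i\eta)b)$, for $i=0,1,2$;
2. $G^4$ bins at $(-1/a,0)$;
3. three bins at $(a,-(1+2i\eta)b)$, for $i=0,1,2$;
4. $G^4$ bins at $(-1/a,0)$.

We call the short parts *bursts* and the long parts *pauses*. If $a=1$, all speeds are below 2. If $a=G^2/\sqrt3$, the movement returns to its starting point in every period. The task does not depend on $r$.

**Theorem 2.** *Let $G$ exceed a sufficiently large absolute constant. For the zigzag task, with any true parameters and initialization as above, there is $C$ such that the following hold for all sufficiently small $r$.*

*(i) With probability at least $e^{-C/r}$, $\|e_t\|\ge t/C$ for all $t\ge C/r$. Hence $\mathrm E\|e_t\|^2\ge e^{-C/r}t^2/C^2$ at these times.*

*(ii) $\mathrm E[\mathcal T]\le e^{C/r}$. In particular, $\mathcal T$ is almost surely finite.*

The theorem includes a filter that starts at the true parameters.

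### A restart rule

**Theorem 3.** *Modify (1) by resetting $(\phi,Q)$ to $(\phi_0,Q_0)$ whenever $\|Q\|>r^{1/4}$ at the end of a period. Then, for every model and initialization as above, (3) and (4) hold uniformly over all $t\ge L^7/\sqrt r$.*

## Results

### An error bound $V_{bd}$ can be guaranteed for $\exp(\Theta(V_{bd}^{-2}))$ bins

Let $a_1$ be the smallest eigenvalue of $M$. To meet a covariance bound $V_{bd}$, the algorithm of [3] chooses $r=4a_1/(V_{bd}^{-2}-a_1^2)$, which is asymptotic to $4a_1V_{bd}^2$ as $V_{bd}\to0$.

By (4), this choice achieves $\|\mathrm E[e_te_t']\|\le(1+o(1))V_{bd}$ from the end of the transient until time $\exp(cV_{bd}^{-2})$. On the zigzag task, Theorem 2(i) shows that the mean-squared error exceeds 1 at every time after $\exp(CV_{bd}^{-2})$, for a suitable $C$. The horizon in Theorem 1 can therefore be improved only through its constant.

### The lifetime has the same order

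By (3) and Markov's inequality, with probability tending to one the filter is locked at half or more of the period boundaries in the window of Theorem 1. Theorem 2(ii) gives the opposite bound. Thus, on the zigzag task and after adjusting constants,

$$\Pr\big(e^{c/r}\le\mathcal T\le e^{C/r}\big)\to1 .$$

### The calibration survives many large excursions

On every task, a silence of $C/\sqrt r$ bins forces the error above 1 (Appendix H). Such a silence has probability at least $e^{-C'/\sqrt r}$. With probability tending to one, it occurs exponentially many times within the window of Theorem 1. The theorem therefore describes repeated recovery, which a bound on the first exit from a neighborhood of $\phi^*$ cannot provide.

## Discussion

Formula (2) describes a very long-lived regime, but periodicity and identifiability do not make it a limit as $t\to\infty$. On the zigzag task, the estimate cannot be both asymptotically unbiased and of bounded covariance. Our comparison is with the statements in the main text of [3], which refers to supplementary conditions for unbiasedness. Any conditions that ensure both properties must exclude this example.

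The results also help explain the agreement with simulations in [3]. At small learning rates, the failure is too rare to appear in a run of ordinary length. Theorem 3 shows that it can be prevented without changing the calibration. Covariance resetting is a classical safeguard [11], and variance caps were tested empirically in [10]. The contribution here is the guarantee uniform in time.

Several ingredients have antecedents. Lemma 1 is a filtering analogue of the Stewart–Todd bound on weighted projections [12, 13], and its induction on dimension is in the spirit of [14]. The quadratic identity in Appendix D is standard for second-order recursive estimators; see [6]. Using silence followed by spikes to trigger an overshoot follows [10].

The results are asymptotic, and we have not optimized their constants. The zigzag task has a long period and uses an exact orthogonality. We do not claim that the usual center-out task diverges, and we do not treat initial covariances of order one.

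## Supporting information

Throughout, $r$ is sufficiently small, and $c,C$ are positive constants that do not depend on $r$ or on time. In Appendices A–C they depend only on $u_1,\dots,u_T$.

### Appendix A. A uniform bound on the gain

**Lemma 1.** *Every prediction or posterior covariance $Q$ in (1) satisfies $\|Qu_j\|\le C\,u_j'Qu_j$. Consequently,*

$$|u_i'Qu_j|\le C\min(u_i'Qu_i,\;u_j'Qu_j).$$

*Proof.* Let $S$ be spanned by some of the $u_j$, and let $\Pi_S$ be the orthogonal projection onto it. For $y\in S$, let $\theta_S(y)$ minimize $\theta'Q^{-1}\theta$ subject to $\Pi_S\theta=y$.

If $u_j\notin S$, put $S^+=S+\mathrm{span}(u_j)$. There is a unique $y^+\in S^+$ with $\Pi_Sy^+=y$ and $u_j'y^+=0$. There are finitely many pairs $(S,j)$, so $\|y^+\|\le\kappa\|y\|$ for some $\kappa\ge1$. We show by induction on time that

$$\|\theta_S(y)\|\le\kappa^{\,n-\dim S}\|y\|\quad\text{for all }S\text{ and all }y\in S.$$

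Initially $\theta_S(y)=y$. In blocks for $S\oplus S^\perp$, we have $\theta_S(y)=(y,Q_{21}Q_{11}^{-1}y)$. A prediction multiplies $Q_{21}Q_{11}^{-1}$ on the right by the contraction $Q_{11}(Q_{11}+rI)^{-1}$, so it preserves the bound.

An update adds a multiple of $(u_j'\theta)^2$ to the objective. If $u_j\in S$, the minimizer is unchanged. Otherwise, give the constraint space the old $Q^{-1}$ metric. Up to a constant, the new objective is the squared distance to $\theta_S(y)$ plus a multiple of the squared distance to the hyperplane $u_j'\theta=0$. Its minimizer lies on the segment joining the old points $\theta_S(y)$ and $\theta_{S^+}(y^+)$. Both have norm at most $\kappa^{n-\dim S}\|y\|$.

Finally, $S=\mathrm{span}(u_j)$ gives $\theta_S(u_j)=\|u_j\|^2Qu_j/(u_j'Qu_j)$. ∎

### Appendix B. The change over one period

In Appendices B–E, the indices $k,l$ count period boundaries, and a superscript $+$ denotes the next boundary. At a boundary, define

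$$\mu_j=\Delta e^{u_j'\phi},\qquad s_j=u_j'Qu_j,\qquad \gamma_j=\mu_js_j,$$
$$A=\sum_j\mu_j,\qquad \gamma=\sum_j\gamma_j,\qquad g=\sum_j\mu_ju_j,\qquad \tau=\operatorname{tr}Q^{-1}.$$

Each $u_j$ has first coordinate 1. Hence $s_j\ge1/\tau$, $A\le\gamma\tau$ and $g'Qg\ge A^2/\tau$.

**Lemma 2.** *Suppose that $\|Q\|\le q$, where $q$ is a sufficiently small constant, and that*

$$\mu_j^2s_j\le1\ \text{ for all }j,\qquad A\le L^2,\qquad r\tau^2\le L^2.\tag{5}$$

*Whatever spikes occur, $Q$ and each $\mu_j$ stay within a factor of 2 of their boundary values during the next period, and*

$$\mu_j^+=\mu_j-\mu_ju_j'Qg+O(\gamma),\tag{6}$$
$$\log s_j^+\le\log s_j-c\gamma_j+Cr/s_j,\qquad 1/s_j^+\ge1/s_j+c\mu_j-Cr/s_j^2,\tag{7}$$
$$\tau^+\le\tau+CA-cr\tau^2.\tag{8}$$

*The constants remain valid when $q$ is decreased.*

*Proof.* Tildes denote values within the period. We have $\tilde Q\preceq Q+TrI\preceq2Q$. As long as all $\tilde\mu_i\le2\mu_i$, Lemma 1 and (5) show that bin $i$ changes $\log\mu_j$ by at most

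$$C\min(s_i,s_j)(1+\mu_i)\le C\sqrt{s_j}\le C\sqrt q .$$

For small $q$, induction over the bins gives $\tilde\mu_j/\mu_j\in[\frac12,2]$ and $\tilde\mu_j-\mu_j=O(\mu_j\sqrt{s_j})=O(1)$. The update in bin $j$ shrinks the covariance by a factor of at most $1+4\gamma_j$, and $\gamma_j\le\sqrt{s_j}\le C\sqrt q$. Hence $\tilde Q\succeq Q/2$.

Let $\tilde Q_i$ be the covariance after bin $i$. Taylor's formula gives

$$\mu_j^+-\mu_j=\mu_j\sum_iu_j'\tilde Q_iu_i\,(N_i-\tilde\mu_i)+O(\gamma_j).$$

By Lemma 1, replacing $N_i-\tilde\mu_i$ by $-\mu_i$ costs $O(\gamma_j)$. The rank-one update formula and (5) give

$$\mu_i\mu_j|u_j'(\tilde Q-Q)u_i|\le CrA^2+C\mu_i\mu_j\sqrt{s_is_j}\sum_h\mu_hs_h\le C(rA^2+\gamma).$$

Since $rA^2\le A/\tau\le\gamma$, this proves (6).

Each prediction raises $\log s_j$ by at most $Cr/s_j$. The update in bin $j$ lowers it by $\log(1+\tilde\mu_j\tilde s_j)\ge c\gamma_j$, and no update raises it. This proves the first part of (7). The second follows from $e^x\ge1+x$.

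The first prediction lowers the largest eigenvalue $\lambda\ge\tau/n$ of $Q^{-1}$ by $r\lambda^2/(1+r\lambda)$. No prediction raises an eigenvalue of $Q^{-1}$, and the updates add at most $CA$ to its trace. This proves (8). ∎

### Appendix C. Bounds that hold for every spike train

Let $K$ be the first boundary at which $\|Q\|>q$.

**Lemma 3.** *For a sufficiently small constant $q$ and every binary spike train, (5) holds at all $k<K$. Over any $w$ consecutive boundaries before $K$,*

$$\sum A^{3/2}\le C(w+L/\sqrt r).\tag{9}$$

*Proof.* Condition (5) holds initially. Assume that it holds at all boundaries before $k<K$.

**Bounds on $A$ and $\tau$.** Put $Z=A+\varepsilon r\tau^2$ for a small constant $\varepsilon$. Sum (6) and square (8), using $A\le C\tau$ and $r\tau=o(1)$. This gives

$$Z^+-Z\le-\frac{A^2}{\tau}+\varepsilon\,(Cr\tau A-cr^2\tau^3)+C\gamma\le-c\sqrt r\,Z^{3/2}+C\gamma.\tag{10}$$

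For the second inequality, $r\tau A$ is the geometric mean of $A^2/\tau$ and $r^2\tau^3$, so it is absorbed when $\varepsilon$ is small. We then use $(A^2/\tau)^{3/4}(r^2\tau^3)^{1/4}=\sqrt rA^{3/2}$ and $r^2\tau^3=\sqrt r(r\tau^2)^{3/2}$.

Let $F=Z+C_1\sum_j\log s_j$, where $C_1$ is large enough for (7) to cancel the term $C\gamma$. Since $r/s_j\le r\tau\le C\sqrt{rZ}$,

$$F^+-F\le-\sqrt r\,(cZ^{3/2}-C).\tag{11}$$

Thus $F$ decreases whenever $Z$ exceeds a constant. Moreover, $|F-Z|\le CL$ and $Z^+\le4Z$. Starting from the last boundary at which $Z$ was below that constant, or from time zero, we obtain $Z_k\le CL$. This proves the last two bounds in (5) at $k$. Once the induction is complete, summing (11) gives (9).

**The bound on $\mu_j^2s_j$.** Suppose that $m=\mu_j(k)$ satisfies $m^2s_j(k)>1$. Then $cq^{-1/2}\le m\le CL$. At boundary $k-1$ we have $\mu_j\ge m/2$ and $\gamma_j\ge1/(4m)$.

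For a large integer $B$ and $h=0,\dots,T$, let $I_h$ consist of the last $\ell_h=\lceil m\rceil B^h$ boundaries before $k$. These boundaries exist, because $c/L^2\le s_j(k)\le C(\sqrt r+rk)$. The sets

$$S_h=\{j\}\cup\Big\{i:\sum_{I_h}\gamma_i\ge1\Big\}\subseteq\{1,\dots,T\}$$

are nonempty and increasing. Hence $S_h=S_{h+1}=:S$ for some $h<T$. Put $A_S=\sum_{i\in S}\mu_i$ and $\bar A=\max_{I_h}A_S\ge m/2$.

For each $i\in S$, there is a last boundary $l_i\in I_h$ at which $\gamma_i\ge1/(4\ell_h)$. At that boundary,

$$1/s_i(l_i)\le4\ell_h\bar A.\tag{12}$$

We have $r\tau\ell_T=o(1)$. By (7) and (12), the sum of $\gamma_i$ over the part of $I_{h+1}$ before $l_i$ is at most $C\log(\ell_h\bar A)$. Its sum over the remaining part is at most $C$. Each index outside $S$ contributes less than 1. Therefore

$$\sum_{I_{h+1}}\gamma\le C\log(B^T\bar A).$$

Now sum (6) over $S$. The terms with both indices in $S$ form a nonpositive quadratic form. Applying Lemma 1 to the others gives

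$$A_S^+\le A_S\Big(1+C\sum_{i\notin S}\gamma_i\Big)+C\gamma .$$

Iterating, we find $\bar A\le CA_S(l)+C\log(B^T\bar A)$ for every $l\in I_{h+1}\setminus I_h$. Here $C$ does not depend on $B$ or $q$.

Given $B$, choose $q$ small enough that the logarithmic term is at most $\bar A/2$. This is possible because $\bar A\ge cq^{-1/2}$. Then $A_S\ge c\bar A$ throughout $I_{h+1}\setminus I_h$. For some $i\in S$, the sum of $\mu_i$ over that set is at least $c(B-1)\ell_h\bar A$. By (7), $1/s_i^+\ge(1-Cr\tau)/s_i+c\mu_i$, and so

$$1/s_i(l_i)\ge c(B-1)\ell_h\bar A .$$

For a sufficiently large constant $B$, this contradicts (12). ∎

### Appendix D. A large covariance requires a long shortage of spikes

Fix $q$ as in Lemma 3. We call an event *negligible* if its probability is $O(r^h)$ for every $h$, uniformly over the times considered.

**Lemma 4.** *For $k\le K$ we have $\|e_k\|^2\le C/r$. For every $k$ and every $d_0\in[L^2\sqrt r,q]$,*

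$$\Pr(k\le K,\ \|Q_k\|\ge d_0)\le e^{-cd_0/r}.\tag{13}$$

*The event $\{k\le K,\ \|e_k\|>CL^2\}$ is negligible.*

*Proof.* Let $U=e'Q^{-1}e$. A prediction divides $U$ by at least $1+r/\|Q\|$. With $x_t=u_t'e_{t-1}=\log(\hat\mu_t/p_t)$, the update in bin $t$ adds exactly

$$2x_t(N_t-\hat\mu_t)+\hat\mu_tx_t^2+u_t'Q_tu_t\,(N_t-\hat\mu_t)^2 .$$

Before $K$, the last term is bounded, by Lemmas 2 and 3. Writing $x^-=\max(-x,0)$ and summing over one period,

$$U^+\le(1-cr/\|Q\|)\,U-2\sum_tN_tx_t^-+C(1+A^{3/2}).\tag{14}$$

Suppose that $d\ge L^2\sqrt r$ and that $\|Q\|\le3d$ from boundary $l_0$ to boundary $l\le K$. Applying (9) to blocks of $\lceil d/r\rceil$ periods gives

$$U_l\le e^{-cr(l-l_0)/d}\,U_{l_0}+Cd/r.\tag{15}$$

Initially $U_0\le C/\sqrt r$. Taking $d=q$ gives $U\le C/r$, and hence $\|e\|^2\le\|Q\|U\le C/r$, up to $K$.

Now suppose that $k\le K$ and $\|Q_k\|\ge d_0$. Choose $l\le k$ to maximize $\|Q_l\|e^{-r^2(k-l)}$, and put $d=\|Q_l\|$. Then $d_0\le d\le2q$ and $k-l\le L/r^2$. Also, $\|Q\|\le3d$ at all boundaries at most $r^{-2}$ periods before $l$.

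Because the regressors span, $s_j(l)\ge cd$ for some $j$. The value $s_j$ starts at $O(\sqrt r)$ and rises by at most $Cr$ per period. Thus, for a small constant $c_1$, there are $w=\lfloor c_1d/r\rfloor$ periods immediately before $l$ throughout which $s_j\ge cd/2$. By (15), $U\le Cw$ at the start of this window.

By (7), the sum of $\mu_j$ over the window is at most $C/d$. Hence $\mu_j>1/L$ in at most $CL/d\le Cw/L^3$ of its periods. In all its other periods, $x_t^-\ge\frac12\log L$ in bin $j$. Summing (14) and using (9), those periods contain at most $Cw/\log L$ spikes in bin $j$.

The window therefore contains fewer than $p_jw/2$ spikes in bin $j$. For a fixed window and a fixed $j$, this has probability at most $e^{-cw}$. The number of possible windows is polynomial in $1/r$, and $w\ge cd_0/r\ge r^{-1/2}$. A union bound proves (13).

Finally, on $\{k\le K\}$ and outside a negligible event, (13) gives $\|Q\|\le L^2\sqrt r$ at $k$ and at all boundaries at most $1/r$ periods earlier. Then (15) gives $U_k\le CL^2/\sqrt r$, so $\|e_k\|\le CL^2$. ∎

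### Appendix E. Proof of Theorems 1 and 3

Let $k=\lfloor t/T\rfloor$ and $H=\lceil L^6/\sqrt r\rceil$, so that $k\ge3H$. The notation $\tilde O$ hides powers of $L$.

**Exceptional events.** By (13), $\Pr(K\le k)\le ke^{-cq/r}$. For any spike train, with $P=Q_{t-1}+rI$, the step in bin $t$ is

$$Pu_t(N_t-\hat\mu_t)/(1+\hat\mu_tu_t'Pu_t).$$

Its norm is at most $C\|P\|/r$, so $\|e_t\|\le Ct^2/r$. If the constant in Theorem 1 is small enough, the event $K\le k$ is negligible and contributes $o(r)$ to $\mathrm E\|e_t\|^2$. When $K>k$, we have $\|e_t\|^2\le C/r$. We may therefore discard negligible events when computing the first two moments.

**Recovery of the estimate.** Define

$$f(e)=\sum_jp_j\big(\exp(u_j'e)-1-u_j'e\big),\qquad \xi=\sum_j(N_j-p_j)u_j,$$

where $\xi$ uses the spikes of the coming period. For $l\ge k-3H$, let $\mathcal G_l$ be the event that $K>l$ and that $\|Q\|\le L^2\sqrt r$ and $f\le L^3$ at all boundaries from $k-3H$ to $l$. Since $f\le A+C\|e\|$, Lemmas 3 and 4 show that the complement of $\mathcal G_k$ is negligible.

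On $\mathcal G_l$, we have $Q\succeq(\sqrt r/L)I$ and $A\le L^2$. Expanding (1) over the next period gives

$$e^+=e-Q(\nabla f-\xi)+\tilde O(r),\qquad Q^+=Q+TrI-Q\Big(\sum_j\mu_ju_ju_j'\Big)Q+\tilde O(r^{3/2}).\tag{16}$$

Consequently $f^+=f-\nabla f'Q\nabla f+\nabla f'Q\xi+\tilde O(r)$. Convexity gives $f\le\|\nabla f\|\|e\|$, and spanning gives $f\ge c\min(\|e\|,\|e\|^2)$. Thus

$$\|\nabla f\|^2\ge c\min(f,1)\ge cf/L^3 .$$

Take $\beta=r^{-0.45}$. Since $\beta\|Q\|\to0$, Hoeffding's lemma gives, on $\mathcal G_l$,

$$\mathrm E[e^{\beta f^+}\mid\text{past}]\le\exp\big(\beta f-\tfrac12\beta\nabla f'Q\nabla f+\tilde O(\beta r)\big)\le\exp\big((1-\lambda)\beta f+\tilde O(\beta r)\big),$$

where $\lambda=c\sqrt r/L^4$. By Jensen's inequality, $\psi_l=\log\mathrm E[e^{\beta f_l}1_{\mathcal G_l}]$ satisfies

$$\psi_{l+1}\le(1-\lambda)\psi_l+\tilde O(\beta r).$$

Since $\psi_{k-3H}\le\beta L^3$, we get $\psi_l\le1$ for $l\ge k-2H$. By Markov's inequality, outside a negligible event $f_l\le r^{0.44}$, and hence $\|e_l\|\le r^{1/5}$, for all $k-2H\le l\le k$. Within each of these periods $e$ changes by $\tilde O(\sqrt r)$. This proves the assertion about locking.

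**Recovery of the gain.** Put $\bar Q=\sqrt rM^{-1/2}$ and $X=Q-\bar Q$. On the event just described, (16) and $\bar QM\bar Q=rI$ give

$$X^+=(I-TQM)\,X\,(I-TM\bar Q)+\tilde O(r^{6/5}).$$

In the norm $\|M^{1/2}XM^{1/2}\|$, the left factor is a contraction and the right factor contracts by $1-c\sqrt r$. Hence $\|X_l\|=\tilde O(r^{7/10})$ for $k-H\le l\le k$.

**The error covariance.** During the last $H$ periods, (16) becomes

$$e^+=De+\bar Q\xi+X\xi+\tilde O(r^{9/10}),\qquad D=I-T\sqrt rM^{1/2}.$$

On iteration, the initial term is $o(r)$ and the remainders sum to $\tilde O(r^{2/5})$. Replace $X$ by $X1_{\{\|X\|\le r^{2/3}\}}$, which changes nothing outside a negligible event. The terms $X\xi$ are then martingale differences, and their weighted sum has $L^2$ norm $O(r^{5/12})$. All these sums are bounded by a power of $1/r$ on the discarded events. Thus, in mean square,

$$e_t=\sum_{i=0}^{H-1}D^i\bar Q\,\xi_{k-1-i}+o(r^{1/4}).$$

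The vectors $\xi_l$ are independent and centered, with covariance $TM_b$. The covariance of the sum, divided by $\sqrt r$, converges to $\Sigma$ as a Riemann sum with step $T\sqrt r$. This proves Theorem 1. ∎

**Restarts.** Let $Q_l$ now denote the covariance before any restart at boundary $l$. Since $r^{1/4}<q$, Lemmas 2 and 3 and the deterministic arguments in Lemma 4 apply between consecutive restarts. In particular, $\|e_t\|^2\le C/r$ always holds.

The event $\|Q_l\|\ge L^2\sqrt r$ still forces a shortage of spikes in one of polynomially many recent windows. It is therefore negligible, uniformly over all $l$, and so is $\{\|e_l\|>CL^2\}$. Define $\mathcal G_l$ without reference to $K$. No restart occurs in the range covered by $\mathcal G_l$, and the argument above applies unchanged. This proves Theorem 3. ∎

### Appendix F. A runaway state of the zigzag task

In Appendices F and G, unmarked constants are absolute. We choose $G$ large first and $r$ small afterwards.

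**Reduction to two coordinates.** The vectors $w_\pm=(1,a,\pm b)'$ and $w_0=(1,-1/a,0)'$ are mutually orthogonal. Put

$$y=\log\Delta+w_+'\phi,\quad z=\log\Delta+w_-'\phi,\quad W=[w_+,w_-],\quad R=W'QW,\quad \rho=2b^2r .$$

The identity $W'Qw_0=0$ holds initially and is preserved by (1). A pause bin therefore leaves $(y,z)$ unchanged and adds $\rho I$ to $R$.

In the first burst, $(y,z)$ and $R$ follow (1) with learning rate $\rho$ and regressors $h_i=(1+i\eta,-i\eta)'$. The predicted log-counts are $y+i\delta$, where $\delta=\eta(y-z)$. The second burst is identical with $y$ and $z$ exchanged. We always relabel so that the coming burst is of the first kind.

Just after the first prediction of a burst, define

$$\alpha_0=e^{-y},\quad\alpha_1=e^{1-y-\delta},\quad\alpha_2=e^{3-y-2\delta},\quad\omega=\rho+\alpha_0+\alpha_1+\alpha_2 .$$

**Lemma 5.** *Suppose that at this moment*

$$\max_i\alpha_i\le\eta,\qquad R\succeq G^3\omega I,\qquad|R_{12}|\le R_{11}.\tag{17}$$

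*Whatever spikes occur, the burst changes $y$ by $O(1)$ and raises $z$ by $(1+\chi)G+O(1)$, where*

$$\chi=\frac{\alpha_0+2\alpha_1+\rho}{\alpha_0+4\alpha_1+\alpha_2+2\rho}\in(0,1).$$

*After the burst, $R_{11}\le C\omega$.*

*Proof.* An update with predicted count $1/\alpha$ is a Kalman update with observation variance $\alpha$ and innovation $\alpha N-1$. Here $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the filter's matrix $R$.

*First bin.* The innovation is $-1+O(\eta)$. By (17), $y$ changes by $-1+O(\eta)$, $z$ by $O(1)$, and $\delta$ by $O(\eta)$. The Schur complement $R_{22}-R_{12}^2/R_{11}\ge G^3\omega$ is unchanged. After the next prediction,

$$\mathrm{Var}\,y=\alpha_0+\rho+O(\eta\omega),\qquad\mathrm{Cov}(y,\delta)=O(\eta\omega),\qquad\mathrm{Var}\,\delta\ge G\omega .$$

*Second bin.* The filter observes $x_1=y+\delta$ with variance $\alpha_1(1+O(\eta))$. The gain is $1+O(\eta)$ on $\delta$ and $O(\eta)$ on $y$. Thus $\delta$ changes by $-1+O(\eta)$ and $y$ by $O(\eta)$. After the next prediction, up to errors $O(\eta\omega)$,

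$$\mathrm{Var}\,y=\alpha_0+2\rho,\qquad\mathrm{Var}\,x_1=\alpha_1+\rho,\qquad\mathrm{Cov}(y,x_1)=\rho .$$

*Third bin.* The filter observes $2x_1-y$ with variance $\alpha_2(1+O(\eta))$. By the last display, the gain on $\delta=x_1-y$ is $\chi+O(\eta)$, and the gain on $y$ is $O(1)$.

In total, $\delta$ falls by $1+\chi+O(\eta)$. The claim follows from $z=y-G\delta$. ∎

Call the state *primed* if, just after the first prediction of a period,

$$y\ge G^{1/4},\qquad\tfrac12\le\delta\le\tfrac56,\qquad R\succeq I,\qquad|R_{12}|\le R_{11}.$$

**Lemma 6.** *From a primed state, $y$ and $z$ each rise by at least $G/2$ in every later period, for every spike train.*

*Proof.* A primed state satisfies (17). By Lemma 5, it suffices to verify (17) at every later burst. After a burst satisfying (17) and relabeling,

$$\delta_{\rm new}=1+\chi-\delta+O(\eta),\qquad y_{\rm new}=y+G\delta_{\rm new}+O(1).\tag{18}$$

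*Early bursts.* Suppose that (17) holds, $y\ge G^{1/4}$, $\delta\in[\frac12,\frac56]$ and $\rho\le\eta e^{-y}$. Then $\chi=\chi_0(\delta)+O(\eta)$, where

$$\chi_0(\delta)=\frac{1+2e^{1-\delta}}{1+4e^{1-\delta}+e^{3-2\delta}} .$$

On this interval $\chi_0<\frac12$ and $|(\log\chi_0)'|<2$, so $1+\chi_0(\delta)-\delta$ is decreasing. Its values at the endpoints are $0.786\ldots$ and $0.519\ldots$. Hence $\delta_{\rm new}\in[\frac12,\frac56]$ and $y_{\rm new}\ge y+G/3$.

All $\alpha_i$ and $\omega$ have order $e^{-y}$. The covariance after the burst dominates the one computed with the same observation variances and without the two intermediate predictions. The inverse of the latter is at most $Ce^yI$, and its $(2,2)$ entry is at most $C\eta^2e^y$. Thus, before relabeling,

$$R\succeq ce^{-y}I,\qquad R_{22}\ge cG^2e^{-y}\ge R_{11}.$$

At the next burst we therefore have $R\succeq(ce^{-y}+G^4\rho)I$ and, before relabeling, $|R_{12}|\le R_{22}$. The new $\alpha_i$ are at most $Ce^{-y-G/3}$. So (17) holds again.

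*Late bursts.* Eventually a burst satisfies (17) and $\delta\in[\frac12,\frac56]$, but $\rho>\eta e^{-y}$. At this burst, $\alpha_i\le CG\rho$. By (18), $\delta_{\rm new}\ge\frac17$ and $y_{\rm new}\ge y+G/8$. Hence $\alpha_i\le\rho$ at the next burst.

Over any two consecutive bursts satisfying (17), both coordinates rise by amounts in $[G-C,2G+C]$. Each $\alpha_i$ therefore falls by a factor of at least $e^{G/2}$. It follows that $\alpha_i\le\rho$ at every subsequent burst, provided the preceding bursts satisfy (17).

It remains to check the covariance conditions. After each of these bursts, $R_{11}\le CG\rho$, so $|R_{12}|\le R_{22}+CG\rho$. The pause adds $G^4\rho I$, and the next value of $\omega$ is at most $4\rho$. After relabeling, (17) holds, which completes the induction. ∎

### Appendix G. A spike train of length $O(1/r)$ that primes the filter

**Lemma 7.** *Fix $\Gamma\ge1$. Suppose that at a period boundary $|y|,|z|\le\Gamma$ and $\Gamma^{-1}\sqrt rI\preceq R\preceq\Gamma\sqrt rI$. For sufficiently small $r$, depending on $G,a,\Gamma$, some binary spike train of length $O_G(1/r)$ leads to a primed state.*

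*Proof.* Let $\bar\rho=T\rho$. We write $O_*$ for bounds that may depend on $G,a,\Gamma$.

**Silence.** Let $A$ be the sum of the six predicted burst counts. Put $\tau=\operatorname{tr}R^{-1}$ and $Z=A+\varepsilon\bar\rho\tau^2$. We claim that after $k$ silent periods,

$$Z_k\le\frac{C_0}{\bar\rho(k+k_0)^2},\qquad k_0=\Big(\frac{C_0}{\bar\rho Z_0}\Big)^{1/2}.\tag{19}$$

Here $C_0$ is absolute, and $k_0$ has order $r^{-1/2}$.

We always have $\|R_k\|\le\Gamma\sqrt r+\bar\rho k$. If (19) holds at $k$, then $A\|R\|$ and $\bar\rho\tau$ are $O_*(\sqrt r)$, and $\|R\|\tau=O_*(1)$. Within the next period, the counts change by factors $1+o(1)$ and $R$ changes by $o(1/\tau)$.

Let $g$ be the count-weighted sum of the six reduced regressors. The coordinates of each regressor sum to 1, so $\|g\|^2\ge A^2/2$. Therefore

$$A^+=A-g'Rg+o(A^2/\tau)\le A-\frac{A^2}{3\tau},\qquad\tau^+\le\tau+CA-c\bar\rho\tau^2 .$$

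The second inequality uses all $T$ predictions. As in (10), $Z^+\le Z-c\sqrt{\bar\rho}\,Z^{3/2}$. Thus $Z^{-1/2}$ rises by at least $c\sqrt{\bar\rho}/2$, which proves (19) with $C_0=4/c^2$.

Stop after $\lceil\sqrt G/\bar\rho\rceil$ periods. Call the resulting position $x^0=(y,z)'$ and the covariance $R^0$. By (19), all six log-counts are at most $-L/2$. The total displacement is at most $C\sum_k\|R_k\|A_k\le CL+O_*(1)$, so $y,z\ge-CL$.

Each reduced regressor is within $O(\eta)$ of a coordinate vector. An update with count $\mu$ therefore multiplies $R_{12}$ by a number in $[0,1]$ and adds $O(\eta\mu\|R\|^2)$. Summing these errors with (19), and using (19) to bound $\tau$, gives

$$c\sqrt G\,I\preceq R^0\preceq2\sqrt G\,I,\qquad|R^0_{12}|\le C/\sqrt G.\tag{20}$$

**A planned path.** For a large absolute integer $n_0$, chosen before $G$, put

$$x^*=\big(-(n_0+\tfrac12)R^0_{11},\,-\tfrac23G\big)',\qquad\nu=(R^0)^{-1}(x^*-x^0).$$

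By (20), both coordinates of $\nu$ lie between $cL/\sqrt G$ and $CL/\sqrt G$. Let $n_i=\lfloor\nu_i\rfloor$ for $i=1,2$, and put $j=\lfloor G(\nu_1-n_1)\rfloor$ and $m=n_1+n_2$.

List $n_1-j$ copies of $h_0$, $j$ copies of $h_1$, and $n_2$ copies of $(0,1)'$. Their sum is $\nu+(O(\eta),O(1))'$. Interleave them evenly, so that the $i$th partial sum is $(i/m)\nu+O(1)$. Append $n_0+1$ copies of $h_2$, and let $m'=m+n_0+1$.

In the $i$th following period, fire exactly one spike, in the bin whose regressor is the $i$th listed vector. Define the planned position to jump by $R^0$ times that vector and otherwise to stay fixed. Write $x^i$ for its value after $i$ spikes. Then

$$x^m=x^*+\big(O(G^{-1/2}),\,O(\sqrt G)\big)',\qquad x^{m'}=\big(\tfrac12R_{11}^0+O(1),\,-\tfrac23G+O(\sqrt G)\big)'.\tag{21}$$

Let $\Phi(x)$ be the largest of the six log-counts at $x$. This function is convex and 2-Lipschitz, with $\Phi(x^0)\le-L/2$ and $\Phi(x^*)\le-cn_0\sqrt G$. For $i\le m$,

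$$\Phi(x^i)\le-(1-i/m)L/2-(i/m)\,cn_0\sqrt G+C\sqrt G .$$

Take $n_0$ large enough to absorb the last term, and use $m\le CL/\sqrt G$. This gives

$$\Phi(x^i)\le-c\sqrt G\,(m'-i).\tag{22}$$

For $m<i<m'$, the same bound follows directly from $x^i_1=-(m'-i-\frac12)R^0_{11}+O(1)$ and $x^i_2=-\frac23G+O(\sqrt G)$.

**The filter follows the plan.** Suppose that so far the position has been within 1 of the plan and $\|R-R^0\|\le1$. By (22), every burst count used in period $i$ is at most $Ce^{-c\sqrt G(m'-i+1)}$. This includes the last period. Its spike occurs in the final bin of the first burst, and the log-counts of the second burst are below $-G/2$.

During period $i$, it follows that

$$\|R-R^0\|\le CGe^{-c\sqrt G(m'-i+1)}+\bar\rho m' .$$

The accumulated error in position is therefore at most $CGe^{-c\sqrt G}+C\bar\rho m'^2$. Both bounds are below $\frac12$ for large $G$ and small $r$, so the supposition holds at every bin by induction. By (20) and (21), the next period starts with $y\ge c\sqrt G$, $\delta=\frac23+O(G^{-1/2})$, $R\succeq I$ and $|R_{12}|\le R_{11}$. This state is primed. ∎

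### Appendix H. Proof of Theorem 2

Constants may again depend on the model and the initialization.

**Lemma 8.** *On any task, a locked filter satisfies $c\sqrt rI\preceq Q\preceq C\sqrt rI$.*

*Proof.* The predicted counts in the preceding $r^{-1/2}$ bins lie between positive constants. In each bin, the smallest eigenvalue $x$ of $Q$ becomes at least $(x+r)/(1+C(x+r))$. This map is increasing and exceeds $x+r/2$ when $x\le c\sqrt r$. The lower bound follows.

Over a period, $s_j^+\le s_j/(1+cs_j)+Cr$. The map $s\mapsto s/(1+cs)$ is increasing and 1-Lipschitz. After $k$ periods we thus have $s_j\le1/(ck)+Crk$. Taking $k$ of order $r^{-1/2}$ and using spanning gives the upper bound. ∎

Lemma 8 also justifies the claim about short silences in Results. While the filter is locked, a silent period gives $A^+=A-g'Qg+O(r)\le A-c\sqrt r$. Since $c\le A\le C$ during lock, the error cannot remain at most 1 throughout $C/\sqrt r$ silent bins, for a sufficiently large $C$.

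*Proof of Theorem 2.* By Lemma 8, a single $\Gamma$ makes Lemma 7 applicable both initially and at every locked boundary. Every spike probability lies strictly between 0 and 1. Given the past, the spike train in Lemma 7 therefore has probability at least $e^{-C/r}$. If it occurs, Lemma 6 shows that $w_+'\phi$ subsequently rises by at least $G/2$ per period. Applying this at time zero and enlarging $C$ proves (i).

From every locked boundary, there is likewise conditional probability at least $e^{-C/r}$ that no boundary more than $C/r$ bins later is locked. Select locked boundaries successively, each being the first one more than $C/r$ bins after its predecessor. The number selected is dominated by a geometric variable with mean $e^{C/r}$. Each accounts for at most $C/r+1$ locked boundaries. Enlarging $C$ proves (ii). ∎

## References

1. Eden UT, Frank LM, Barbieri R, Solo V, Brown EN. Dynamic analysis of neural encoding by point process adaptive filtering. Neural Comput. 2004; 16:971–998.
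2. Shanechi MM, Orsborn AL, Carmena JM. Robust brain-machine interface design using optimal feedback control modeling and adaptive point process filtering. PLoS Comput Biol. 2016; 12(4):e1004730.
3. Hsieh H-L, Shanechi MM. Optimizing the learning rate for adaptive estimation of neural encoding models. PLoS Comput Biol. 2018; 14(5):e1006168.
4. Guo L, Ljung L. Performance analysis of general tracking algorithms. IEEE Trans Autom Control. 1995; 40:1388–1402.
5. Reif K, Günther S, Yaz E, Unbehauen R. Stochastic stability of the discrete-time extended Kalman filter. IEEE Trans Autom Control. 1999; 44:714–728.
6. de Vilmarest J, Wintenberger O. Stochastic online optimization using Kalman recursion. arXiv:2002.03636.
7. Benveniste A, Métivier M, Priouret P. Adaptive Algorithms and Stochastic Approximations. Springer; 1990.
8. Dupuis P, Kushner HJ. Stochastic approximation and large deviations: upper bounds and w.p.1 convergence. SIAM J Control Optim. 1989; 27:1108–1135.
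9. Donker van Heel S, Lange R-J, van Os B, van Dijk D. Gradient-based filtering under misspecification: stability and error bounds. arXiv:2502.05021.
10. Qin H, Wang D. Exponential wake-up overshoot in explicit Gaussian point-process filters. arXiv:2610.35958.
11. Goodwin GC, Sin KS. Adaptive Filtering Prediction and Control. Prentice-Hall; 1984.
12. Stewart GW. On scaled projections and pseudoinverses. Linear Algebra Appl. 1989; 112:189–193.
13. Todd MJ. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper Res. 1990; 38:1006–1018.
14. Meshulam R. On products of contractions. Discrete Math. 1996; 154:307–310.
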